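# Equilibria of Convex Markov Games from Nash's Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that value exploration, imitation, fairness or safety have utilities that are concave, rather than linear, in their occupancy measures. Gemp et al. (2025) model such agents by convex Markov games and show, through the contractibility of best response sets, that pure-strategy Nash equilibria exist. We give a half-page proof of their theorem from Brouwer's fixed point theorem. Each player adds the occupancy measures of profitable deviations, weighted by their gains, to the current policy and renormalizes. At a fixed point with a positive gain, a player's occupancy measure would be an average of strictly better ones, which concavity forbids. The proof uses no best responses, set-valued maps, derivatives or value functions. It covers nonsmooth utilities and unvisited states with no extra step, and it extends to quasiconcave utilities.

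## 1 Introduction

In a Markov game (Shapley, 1953), a player's discounted return is a linear function of their occupancy measure, the discounted frequency of each state-action pair. The convex Markov games (cMGs) of Gemp et al. (2025) replace this linear function by a concave one. Their main theorem says that every such game has a Nash equilibrium in which each player uses a single stationary policy.

The difficulty is that neither natural choice of variables gives a concave game. Players choose policies independently, but payoffs are not concave in policies. Payoffs are concave in occupancy measures, but these cannot be chosen independently, and they do not determine the policy at unvisited states.

We know of two earlier approaches (Table 1). Gemp et al. use equilibrium theorems for games with contractible best response sets. Barakat et al. (2026) apply Brouwer's theorem to projected gradient ascent, and they identify its fixed points as equilibria by proving a gradient domination inequality. Their proof assumes differentiable utilities, so it does not directly cover the nonsmooth safety objectives of Gemp et al.

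| Proof | Topological input | Other ingredients | Utilities |
|---|---|---|---|
| Gemp et al. (2025) | Debreu's theorem for contractible best responses | Berge's maximum theorem; transfer of contractibility from occupancy measures to policies | continuous, concave |
| Barakat et al. (2026) | Brouwer | policy gradient theorem; gradient domination; optimality conditions for projections; a limit in the initial distribution | differentiable, concave |
| **This article** | Brouwer | a finite subcover | continuous, concave or quasiconcave |

*Table 1: What each existence proof uses beyond the elementary linear algebra of occupancy measures (Lemma 1).*

Here we show that the map of Nash (1951), combined with the covering argument of Nikaidô and Isoda (1955), proves the full theorem after one change: a profitable deviation enters the map through its *occupancy measure*. The only property of the dynamics that we need is the invertibility of $I-\gamma P^\pi$.

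Section 2 fixes the model, and Section 3 states the theorem and explains the map. Section 4 treats utilities that depend on several players' occupancy measures. Section 5 discusses earlier work, and Section 6 concludes. The complete proof of the theorem occupies Appendices A and B.

## 2 Convex Markov Games

Write $\Delta^X$ for the set of probability distributions on a finite set $X$.

**Definition 1** (Gemp et al., 2025). A *convex Markov game* consists of

- players $i=1,\dots,n$ with nonempty finite action sets $\mathcal A_i$,
- a finite state set $\mathcal S$ and an arbitrary initial distribution $\mu_0\in\Delta^{\mathcal S}$,
- a transition kernel $P:\mathcal S\times\prod_i\mathcal A_i\to\Delta^{\mathcal S}$ and a discount factor $\gamma\in[0,1)$,
- continuous utilities $u_i:\Delta^{\mathcal S\times\mathcal A_i}\times\Pi_{-i}\to\mathbb R$, each concave in its first argument.

Here $\Pi_i=(\Delta^{\mathcal A_i})^{\mathcal S}$ is player $i$'s set of stationary policies, and $\Pi_{-i}=\prod_{j\ne i}\Pi_j$.

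This is the form of the utilities in the best response program of Gemp et al., on whose convexity their proof rests. They also write utilities as functions of all players' occupancy measures. Section 4 translates that notation into this one.

**The Policy View.** A profile $\pi\in\Pi=\prod_i\Pi_i$ determines the state transition matrix
$$P^\pi(s',s)=\sum_{a_1,\dots,a_n}P(s'\mid s,a_1,\dots,a_n)\prod_j\pi_j(a_j\mid s).$$
The state occupancy measure and player $i$'s occupancy measure are
$$d^\pi=(1-\gamma)\sum_{t\ge0}(\gamma P^\pi)^t\mu_0,\qquad \mu_i(\pi)(s,a)=d^\pi(s)\,\pi_i(a\mid s).\tag{1}$$
Player $i$'s payoff is $U_i(\pi)=u_i(\mu_i(\pi),\pi_{-i})$. The profile $\pi$ is a *pure-strategy Nash equilibrium* if
$$U_i(\pi)\ge U_i(\sigma,\pi_{-i})\qquad\text{for all } i \text{ and all }\sigma\in\Pi_i.$$
"Pure" means that each player uses one policy, which may be stochastic, rather than a lottery over policies. Averaging the inequality over $\sigma$ shows that deviations to lotteries are unprofitable too.

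**The Occupancy Measure View.** Against fixed $\pi_{-i}$, player $i$ faces the kernel
$$P_i^{\pi_{-i}}(s'\mid s,a)=\sum_{a_{-i}}P(s'\mid s,a,a_{-i})\prod_{j\ne i}\pi_j(a_j\mid s).$$
For $\nu\in\mathbb R^{\mathcal S\times\mathcal A_i}$, write $\bar\nu(s)=\sum_a\nu(s,a)$. Consider the *flow equation*
$$\bar\nu(s')=(1-\gamma)\mu_0(s')+\gamma\sum_{s,a}P_i^{\pi_{-i}}(s'\mid s,a)\,\nu(s,a)\qquad\text{for all }s',\tag{2}$$
and the *policy equation*
$$\nu(s,a)=\bar\nu(s)\,\pi_i(a\mid s)\qquad\text{for all }s,a.\tag{3}$$
Equation (2) is affine in $\nu$ and does not involve $\pi_i$. The following fact is standard, and Appendix B gives its short proof.

**Lemma 1.** *The measure $\mu_i(\pi)$ is continuous in $\pi$, and it is the unique common solution of (2) and (3).*

## 3 Existence of Nash Equilibrium

**Theorem 1** (Gemp et al., 2025, Theorem 1). *Every convex Markov game has a pure-strategy Nash equilibrium.*

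Appendix A contains the proof. Here we explain the choice of map.

**High Level Approach.** Suppose player $i$ has several profitable deviations from $\pi$. An average of these policies need not be profitable, but an average of their occupancy measures is, by concavity. Converting that average back to a policy requires dividing by its state marginal, which may vanish. We avoid the division by adding the current policy before normalizing in each state:
$$\pi_i^{\mathrm{new}}(a\mid s)\ \propto\ \pi_i(a\mid s)+\sum_\sigma(\text{gain from }\sigma)\cdot\mu_i(\sigma,\pi_{-i})(s,a).$$
The normalizing constant is at least $1$, so the update is continuous on all of $\Pi$.

The gain-weighted average of the deviations' occupancy measures always satisfies the flow equation (2). At a fixed point of the update it also satisfies the policy equation (3). By Lemma 1 it is then the player's current occupancy measure, which cannot be an improvement on itself.

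**Remark.** If there is one state and $\sigma$ ranges over the deterministic policies, then $\mu_i(\sigma,\pi_{-i})=\sigma$, and the update is exactly the map of Nash (1951).

## 4 Coupled Utilities

Suppose utilities are given as continuous functions $v_i(\mu_1,\dots,\mu_n)$ of all occupancy measures, possibly with a further dependence on $\pi_{-i}$. By (1), all players' occupancy measures have the same state marginal. Hence $\mu_j(\pi)$ is determined by $\mu_i(\pi)$ and $\pi_j$, and the same payoffs arise from the continuous utility
$$u_i(\nu,\pi_{-i})=v_i(\nu_1,\dots,\nu_n),\qquad \nu_i=\nu,\quad \nu_j(s,a)=\bar\nu(s)\,\pi_j(a\mid s)\ \ (j\ne i).\tag{4}$$
Concavity in a player's own occupancy measure means concavity of (4) in $\nu$, with the opponents' *policies* held fixed.

Our proof needs less than this. Let $\mathcal M_i(\pi_{-i})$ be the convex set of $\nu\in\Delta^{\mathcal S\times\mathcal A_i}$ that satisfy (2). Recall that a function is *quasiconcave* if its superlevel sets are convex.

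**Corollary 1.** *Theorem 1 remains true if each $u_i$ is continuous and each $u_i(\cdot,\pi_{-i})$ is only quasiconcave on $\mathcal M_i(\pi_{-i})$. In particular, it holds whenever each $v_i$ is continuous and jointly quasiconcave in $(\mu_1,\dots,\mu_n)$.*

This includes the existence of Nash equilibria in the general utility Markov games of Barakat et al. (2026), where $v_i$ is differentiable and jointly concave.

The wording of Definition 1 in Gemp et al. could also be read as asking only that $v_i$ be concave in its $i$th argument with the other *arguments* held fixed. That condition does not make the best response problem convex, because a deviation moves all the arguments at once. Under that reading, equilibria can fail to exist.

**Proposition 1.** *There is a two-player zero-sum game in which $v_1$ and $v_2$ are bilinear in $(\mu_1,\mu_2)$ and no pure-strategy Nash equilibrium exists.*

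Appendix C proves both statements. They bear on the question, raised by Barakat et al., of going beyond joint concavity: for existence, joint quasiconcavity is enough and separate concavity is not.

## 5 Related Work

**Convex Markov Decision Processes.** The description of occupancy measures by linear equations is classical (Puterman, 1994, §6.9; Altman, 1999), and Lemma 1 belongs to that theory. Zhang et al. (2020) and Zahavy et al. (2021), among others, study concave objectives of the occupancy measure for a single agent.

**Markov Games.** Fink (1964) obtained stationary equilibria for linear utilities from value functions and Kakutani's theorem. Deng et al. (2023) reproved this with Brouwer's theorem and a version of Nash's map. Their gains are changes in the value function under deviations at a single state, so their argument relies on dynamic programming.

For constrained Markov games, Altman and Shwartz (2000) take a fixed point of a best response correspondence built from linear programs over occupancy measures; see also Dufour and Prieto-Rumeau (2022). The idea of using the convexity of occupancy measures in an existence proof is already present there. Carrying that method over to cMGs would require a set-valued fixed point theorem, with checks of convex values and a closed graph. Our explicit map needs none of these.

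**Convex Markov Games.** The model and Theorem 1 are due to Gemp et al. (2025). The shorter of their two proofs uses the theorem of Debreu (1952). Both proofs need best response sets to remain contractible when they pass from occupancy measures to policies, a passage that is set-valued at unvisited states.

Barakat et al. (2026) gave the earlier proof from Brouwer's theorem, and theirs is the closest work to ours. They show that equilibria coincide with first-order stationary points when utilities are differentiable and every profile visits every state. They treat degenerate initial distributions by a limit. Their characterization also leads to learning algorithms, which our argument does not provide.

**Techniques.** Adding positive gains to the current strategy and renormalizing is the idea of Nash (1951). Arguing by contradiction, extracting finitely many deviations by compactness, and averaging them with their gains as weights is the argument of Nikaidô and Isoda (1955) for concave games. Our contribution is to put occupancy measures into this construction, so that the fixed point equation becomes (3).

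## 6 Conclusion

Existence of equilibrium in convex Markov games follows from Brouwer's theorem, the uniqueness of the solution of one linear system, and one application of concavity. The shape of best response sets, the smoothness of utilities and the reachability of states play no part. The finite sets of deviations in our proof come from compactness, so we make no computational claim. It would be interesting to know whether choosing them adaptively gives a useful method for nonsmooth utilities.

## References

Altman, E. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

Altman, E. and Shwartz, A. Constrained Markov games: Nash equilibria. In *Advances in Dynamic Games and Applications*, pp. 213–221. Birkhäuser, 2000.

Barakat, A., Panageas, I., and Varvitsiotis, A. Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. *AISTATS*, 2026. arXiv:2602.12181.

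Brouwer, L. E. J. Über Abbildung von Mannigfaltigkeiten. *Mathematische Annalen*, 71:97–115, 1911.

Debreu, G. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences*, 38:886–893, 1952.

Deng, X., Li, N., Mguni, D., Wang, J., and Yang, Y. On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. *National Science Review*, 10(1), 2023. arXiv:2109.01795.

Dufour, F. and Prieto-Rumeau, T. Stationary Markov Nash equilibria for nonzero-sum constrained ARAT Markov games. *SIAM Journal on Control and Optimization*, 60(2):945–967, 2022.

Fink, A. M. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

Gemp, I., Haupt, A., Marris, L., Liu, S., and Piliouras, G. Convex Markov games: A new frontier for multi-agent reinforcement learning. *ICML*, 2025. arXiv:2410.16600.

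Nash, J. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

Nikaidô, H. and Isoda, K. Note on non-cooperative convex games. *Pacific Journal of Mathematics*, 5:807–815, 1955.

Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

Shapley, L. S. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. Reward is enough for convex MDPs. *NeurIPS*, 2021.

Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.

## Appendix A: Equilibrium Proof

We use one outside result.

**Theorem** (Brouwer, 1911). *A continuous map from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point.*

**Theorem 1** (restated). *Every convex Markov game has a pure-strategy Nash equilibrium.*

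*Proof.* The set $\Pi$ is a product of simplices, hence nonempty, compact and convex. For each player $i$ and each $\sigma\in\Pi_i$, the gain
$$g_{i,\sigma}(\pi)=\max\{0,\ U_i(\sigma,\pi_{-i})-U_i(\pi)\}$$
is continuous on $\Pi$ by Lemma 1.

Suppose there is no equilibrium. Then the open sets $\{g_{i,\sigma}>0\}$ cover $\Pi$. By compactness there are finite, possibly empty, sets $D_i\subseteq\Pi_i$ such that every $\pi$ has $g_{i,\sigma}(\pi)>0$ for some $i$ and some $\sigma\in D_i$. Define
$$w_i^\pi=\sum_{\sigma\in D_i}g_{i,\sigma}(\pi)\,\mu_i(\sigma,\pi_{-i}),\qquad F_i(\pi)(a\mid s)=\frac{\pi_i(a\mid s)+w_i^\pi(s,a)}{1+\bar w_i^\pi(s)}.$$
The numerators are nonnegative and sum over $a$ to the denominator, which is at least $1$. So $F=(F_1,\dots,F_n)$ maps $\Pi$ continuously to itself, and it has a fixed point $\pi$. Clearing denominators in $F(\pi)=\pi$ gives
$$w_i^\pi(s,a)=\bar w_i^\pi(s)\,\pi_i(a\mid s)\qquad\text{for all }i,s,a.\tag{5}$$

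Choose $i$ with $c=\sum_{\sigma\in D_i}g_{i,\sigma}(\pi)>0$. Put $\lambda_\sigma=g_{i,\sigma}(\pi)/c$ and form the convex combination
$$\nu=\frac{w_i^\pi}{c}=\sum_{\sigma\in D_i}\lambda_\sigma\,\mu_i(\sigma,\pi_{-i}).$$
By Lemma 1, every $\mu_i(\sigma,\pi_{-i})$ satisfies the same affine equation (2), so $\nu$ does too. By (5), $\nu$ satisfies (3). Lemma 1 therefore gives $\nu=\mu_i(\pi)$. By concavity,
$$U_i(\pi)=u_i(\nu,\pi_{-i})\ \ge\ \sum_{\sigma\in D_i}\lambda_\sigma\,U_i(\sigma,\pi_{-i})\ >\ U_i(\pi),\tag{6}$$
where the last inequality holds because $\lambda_\sigma>0$ only if $U_i(\sigma,\pi_{-i})>U_i(\pi)$. This is a contradiction. $\square$

## Appendix B: Flow and Policy Determine Occupancy

**Lemma 1** (restated). *The measure $\mu_i(\pi)$ is continuous in $\pi$, and it is the unique common solution of (2) and (3).*

*Proof.* The columns of $P^\pi$ are probability vectors, so $\gamma P^\pi$ has $\ell^1$ operator norm $\gamma<1$. Thus $I-\gamma P^\pi$ is invertible, and summing the series in (1) gives
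$$d^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}\mu_0.$$
The entries of $P^\pi$ are polynomials in $\pi$, so $d^\pi$ and $\mu_i(\pi)$ are continuous in $\pi$.

If $\nu$ satisfies (3), then (2) reads $\bar\nu=(1-\gamma)\mu_0+\gamma P^\pi\bar\nu$, which is equivalent to $\bar\nu=d^\pi$. Hence (2) and (3) hold together exactly when $\nu(s,a)=d^\pi(s)\,\pi_i(a\mid s)$ for all $s,a$. $\square$

## Appendix C: Proofs for Coupled Utilities

Theorem 1 does not depend on this appendix.

*Proof of Corollary 1.* Appendix A uses concavity only in (6). The measures averaged there lie in $\mathcal M_i(\pi_{-i})$, so quasiconcavity on that set yields the same contradiction:
$$U_i(\pi)=u_i(\nu,\pi_{-i})\ \ge\min_{\sigma:\,\lambda_\sigma>0}U_i(\sigma,\pi_{-i})\ >\ U_i(\pi).$$
For the second claim, fix $\pi_{-i}$. The map $\nu\mapsto(\nu_1,\dots,\nu_n)$ in (4) is linear, and a quasiconcave function of a linear map is quasiconcave. $\square$

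*Proof of Proposition 1.* Let $\mathcal A_1=\mathcal A_2=\{0,1\}$, $\mathcal S=\{*,00,01,10,11\}$ and $\gamma=1/2$. Play starts at $*$, where the joint action $(a_1,a_2)$ leads to the state $a_1a_2$. The other four states are absorbing. Define
$$\delta(\nu)=\bar\nu(10)-\bar\nu(01),\qquad v_1(\mu_1,\mu_2)=\delta(\mu_1)\,\delta(\mu_2)=-v_2(\mu_1,\mu_2).$$
Both utilities are bilinear. With $p_i=\pi_i(1\mid *)$, we have
$$\delta(\mu_1(\pi))=\delta(\mu_2(\pi))=\tfrac12\big(p_1(1-p_2)-(1-p_1)p_2\big)=\tfrac12(p_1-p_2).$$
Thus $U_1(\pi)=\tfrac14(p_1-p_2)^2=-U_2(\pi)$. If $p_1\ne p_2$, player 2 gains by setting $p_2=p_1$. If $p_1=p_2$, player 1 gains by any change of $p_1$. So no profile is an equilibrium. $\square$
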